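# A greedy coordinate-update fixed point algorithm and its critical stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krasnoselskii–Mann iteration for an equation $Sx=0$ in $\mathbb R^m$ when only a coordinate with the largest residual is updated (the Gauss–Southwell rule). Let $m\ge4$, $n=\lfloor m/2\rfloor$ and $0<\tau\le1$. The stepsizes $(k+k_0)^{-\tau}$ give convergence for every $k_0\ge1$ and every Lipschitz, strictly monotone, norm-coercive $S$ if and only if $\tau>n/(n+1)$. For 1-Lipschitz, $\mu$-strongly monotone operators, the largest safe constant stepsize is $\mu^n$, up to logarithmic factors and constants depending on $m$. If $S=I-T$ is norm-coercive and $T$ is nonexpansive, the iterates approach the fixed point set when $\tau>n/(n+1)$ and can be unbounded when $\tau<(n-1)/(n+2)$. Thus only $\tau=1$ works for such mappings in all dimensions, whereas cyclic updates allow every $\tau\in(1/3,1]$.

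*Mathematics Subject Classification.* 47J25, 47H05, 65K15, 91A26.

*Key words and phrases.* Krasnoselskii–Mann, monotone operator, nonexpansive mapping, greedy coordinate update, Gauss–Southwell rule, fictitious play.

## 1. Introduction

Equip $\mathbb R^m$, $m\ge2$, with the Euclidean norm $\|\cdot\|$, and let $S:\mathbb R^m\to\mathbb R^m$ be monotone and Lipschitz. We wish to solve
$$Sx=0. \tag{1.1}$$
The solution set is denoted by $\operatorname{zer}(S)$. The main example is $S=I-T$ with $T$ nonexpansive, for which $\operatorname{zer}(S)=\operatorname{Fix}(T)$. We call $S$ *norm-coercive* if $\|Sx\|\to\infty$ as $\|x\|\to\infty$. This holds, for instance, when $T$ has bounded range.

A coordinate version of the Krasnoselskii–Mann iteration has the form
$$x^{k+1}=x^k-\alpha_k(Sx^k)_{i_k}\mathbf e_{i_k},\qquad \alpha_k>0, \tag{1.2}$$
where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The index $i_k$ is usually chosen at random, cyclically or greedily. For nonexpansive $T$ with a fixed point, independent uniform sampling converges almost surely with any constant stepsize in $(0,1)$, by Combettes and Pesquet [2]. Chow, Wu and Yin [1] proved convergence of the cyclic rule with stepsize $k^{-1/2}$ in the $k$th cycle. Peng and Xu enlarged the range of stepsizes as follows.

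**Theorem 1.1.** [7] *Let $T$ be nonexpansive on a finite product of Hilbert spaces, with $\operatorname{Fix}(T)\ne\emptyset$. If the stepsizes of the successive cycles satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$, then the cyclic iterates converge weakly to a fixed point. In particular, one may take $\alpha_k=k^{-\tau}$ with $1/3<\tau\le1$.*

The greedy, or Gauss–Southwell, rule is
$$i_k\in\operatorname*{arg\,max}_{1\le i\le m}|(Sx^k)_i|. \tag{1.3}$$
We call (1.2)–(1.3) the greedy coordinate-update algorithm (GCA). It differs from the greedy orderings allowed in [1], which still visit every coordinate in each cycle. For smooth strongly convex minimization, rule (1.3) has guarantees at least as good as those of uniform sampling [6]. For linear systems, it converges in the symmetric positive definite case and, with suitable weights, under generalized diagonal dominance; see Frommer and Szyld [4]. These results rest on an objective function or a norm that decreases at each step. Monotonicity of $S$ does not provide one.

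In this paper we determine the critical stepsizes of GCA for monotone equations. They are governed by the integer
$$n:=\lfloor m/2\rfloor .$$
Let $m\ge4$. For diminishing stepsizes, take $\alpha_k=(k+k_0)^{-\tau}$ with $0<\tau\le1$.

* GCA converges for every $k_0\ge1$ and every Lipschitz, strictly monotone, norm-coercive $S$ exactly when $\tau>n/(n+1)$.
* For 1-Lipschitz, $\mu$-strongly monotone $S$, the critical constant stepsize is $\mu^n$, up to logarithmic factors and constants depending on $m$. For full or uniformly random updates, expanding $\|x^{k+1}-x^*\|^2$ shows that every $\alpha<2\mu$ is safe.
* For nonexpansive $T$ with $I-T$ norm-coercive, the iterates approach $\operatorname{Fix}(T)$ if $\tau>n/(n+1)$. They can tend to infinity if $\tau<(n-1)/(n+2)$. Hence the conditions of Theorem 1.1 do not suffice for GCA in $\mathbb R^6$.

The convergence results allow arbitrary tie-breaking, and the divergent examples have no ties.

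Two ideas come from fictitious play in zero-sum games. Robinson [8] proved its convergence by induction on the number of strategies in use, and Shapiro [10] extracted a rate from her proof. Each step of that induction costs one power of the accuracy. Our main estimate, Lemma 3.1, is a weighted induction that costs one power for every *two* directions, and it does not require linearity. Our examples use the idea of Daskalakis and Pan [3] of restarting a slow process inside a larger one.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

**Lemma 2.1.** (Kirszbraun [5]) *A Lipschitz mapping from a subset of $\mathbb R^m$ into $\mathbb R^m$ extends to $\mathbb R^m$ with the same Lipschitz constant.*

If $G$ is $C$-Lipschitz and $c$-strongly monotone on a subset of $\mathbb R^m$, then $I-cC^{-2}G$ is a strict contraction there. Hence $G$ has a Lipschitz, strongly monotone extension whose constants depend only on $c$ and $C$. This way of building an operator from prescribed values is standard; see [9].

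**2.1. The histories of the greedy algorithm.** Let $V$ be a finite set and let $a<b$ be integers. Suppose we are given numbers $\varphi_k$ and vectors $d^k\in\mathbb R_+^V$ for $a\le k\le b$, and vectors $y^k\in\mathbb R_+^V$ for $a\le k<b$. Put $h_k=\sum_vy_v^k$ and
$$y(s,t)=\sum_{s\le k<t}y^k,\qquad \ell(s,t)=\sum_{s\le k<t}h_k,\qquad g(s,t)=\varphi_t-\varphi_s .$$
We call $\ell(s,t)$ the *length* and $g(s,t)$ the *gain* of $[s,t]$. The interval *uses* $v$ if $y_v(s,t)>0$. These data form an *$h$-history* if $0<h_k\le h$ and

* (H1) $d_v^k=0$ whenever $y_v^k>0$;
* (H2) $|d_v^{k+1}-d_v^k|\le2h_k$ and $|\varphi_{k+1}-\varphi_k|\le2h_k$;
* (H3) $\langle d^t-d^s,y(s,t)\rangle\ge g(s,t)\,\ell(s,t)$ for all $s<t$.

The conditions survive passage to a subinterval and deletion of unused elements of $V$.

For GCA, put $r^k=Sx^k$, $\rho_k=\|r^k\|_\infty$ and $h_k=\alpha_k\rho_k$. We may assume $\rho_k>0$ for all $k$, since otherwise the algorithm stops at a solution. Then $x^{k+1}=x^k-h_kv_k$, where $v_k\in\{\pm\mathbf e_i\}$ and $\langle r^k,v_k\rangle=\rho_k$. For $v\in\{\pm\mathbf e_i\}$, put
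$$d_v^k=\rho_k-\langle r^k,v\rangle,$$
and let $y_v^k$ be $h_k$ if $v=v_k$ and zero otherwise.

**Lemma 2.2.** *Let $S$ be 1-Lipschitz and $\mu$-strongly monotone, $0\le\mu\le1$. Suppose that $h_k\le h$ for $a\le k<b$, and that the set $V$ of directions used in $[a,b]$ contains no two opposite vectors. Then the data above, with $\varphi_k=\rho_k+\mu\ell(0,k)/m$, form an $h$-history, and $|V|\le m$.*

*Proof.* Condition (H1) is the greedy rule, and (H2) follows from $\|r^{k+1}-r^k\|\le h_k$. Since $V$ is orthonormal,
$$\langle d^t-d^s,y(s,t)\rangle-(\rho_t-\rho_s)\ell(s,t)=\langle r^t-r^s,x^t-x^s\rangle\ge\mu\|y(s,t)\|^2\ge\frac\mu m\ell(s,t)^2 .$$
This is (H3). □

## 3. Convergence of the greedy algorithm

We first bound the gain of a history. For weights $(z_v)$ and $X\subset V$, write $z_X=\prod_{v\in X}z_v$, with $z_\emptyset=1$.

**Lemma 3.1.** *For each $j\ge1$ there is a constant $C_j$ with the following property. Consider an $h$-history on $[a,b]$ with $|V|=j$ and $g:=g(a,b)>0$. Put*
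$$L=\log_2\big(2+2(b-a)\big),\qquad B=hL^{C_j}.$$
*Let $z_v\ge1+y_v(a,b)/g$ for all $v$, let $o$ maximize $z_v$, and let $e$ be used in $[a,b]$. Then there is a partition $V\setminus\{o\}=X\sqcup Y$, with $e\notin Y$, such that*
$$g\le Bz_X,\qquad g\le Bz_Y,\qquad d_e^az_e\le Bz_oz_X. \tag{3.1}$$

*Proof.* By scaling, take $h=1$. Write $P\preceq Q$ if $P\le L^CQ$ with $C$ depending only on $j$. As $L\ge2$, this notation absorbs constants. Applying (H1) and (H2) up to the first use of $e$ gives
$$d_e^a\le2\sum_{v\ne e}y_v(a,b)\le2g\sum_{v\ne e}z_v. \tag{3.2}$$
So if $g$ is bounded by a constant depending on $j$, we may take $X=V\setminus\{o\}$ and $Y=\emptyset$. This covers $j=1$, where (H1) and (H3) give $g(a,b-1)\le0$ and hence $g\le2$.

We proceed by induction on $j$. Assume $j\ge2$ and $g\ge\max\{8,4/\gamma\}$, where $\gamma=\gamma(j)>0$ is the constant in (3.5) below.

*Step 1: a regular subinterval.* Let $s_0$ be the least index such that $g(a,s)\ge g/4$ for all $s\in[s_0,b]$. By (H2), $g(s_0,b)\ge g/2$, and $\ell(a,s)\ge g/8$ on $[s_0,b]$. The nondecreasing function
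$$\Psi(s)=\big(1+\ell(a,s)/g\big)\big(1+y_e(a,s)/g\big)$$
takes values in $[1,(1+b-a)^2]$ and grows by a factor of at most 4 per step. Cut $[s_0,b]$ each time $\Psi$ has grown by a factor of 4. This gives at most $L$ pieces, so one of them, $[s_1,s_2]$, satisfies
$$g(s_1,s_2)\ge g/(2L),\qquad \Psi(s_2)\le16\Psi(s_1). \tag{3.3}$$

It suffices to prove (3.1) with $z_e$ lowered to $1+y_e(a,s_2)/g$. Indeed, if $o$ is still a maximizer after this change, then $z_e$ cancels from the last inequality of (3.1), and the same partition serves for the original weights. Otherwise $o=e$, and the new maximizer is some $\tilde o\ne e$. Then $e\in X$, and replacing $e$ by $\tilde o$ in $X$ gives (3.1) for the original weights.

From now on we use the lowered weight, and $o$ denotes a maximizer of the new weights. Inequality (3.2) remains true, and $z_v\ge1+y_v(a,s_2)/g$ for every $v$.

Given $p\in V$, we define $o'$ and $w$ as follows. If $p\ne o$, let $o'=o$ and $w=p$. If $p=o$, let $o'=w$ be a maximizer of $z$ on $V\setminus\{o\}$. In both cases $o'$ maximizes $z$ on $V\setminus\{p\}$, and $\{p,o'\}=\{o,w\}$.

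*Step 2: a large gain without one element.* Suppose that a subinterval of $[s_1,s_2]$ has gain at least $g/(4L)$ and does not use some $p$ for which
$$d_e^az_e\preceq gz_pz_{o'}. \tag{3.4}$$
Apply the induction hypothesis to this subinterval, with the set $V\setminus\{p\}$, the weights $4Lz_v$, the maximizer $o'$ and any used element. We obtain a partition $X'\sqcup Y'$ of $V\setminus\{o,w\}$ with $g\preceq z_{X'}$ and $g\preceq z_{Y'}$. Label its parts so that $e\notin Y'$. By (3.4), $X=X'\cup\{w\}$ and $Y=Y'$ satisfy (3.1).

If $[a,s_2]$ does not use $e$, this case occurs with $p=e$, by (3.2). We may therefore assume that $e$ is used in $[a,s_2]$, so that $d_e^a\le2\ell(a,s_2)$.

*Step 3: gaps.* Put
$$\kappa=1+\ell(a,s_2)/g,\qquad \hat z_v=\min\{z_v,\kappa\},\qquad \Lambda=g\kappa+d_e^az_e .$$
Let $s\in[s_1,s_2]$. Step 1 gives $g\kappa\le144\,\ell(a,s)$ and $gz_e\le16(g+y_e(a,s))$. Also $d_e^a\le2g\kappa$. Therefore (H3) yields
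$$\langle d^s,y(a,s)\rangle\ge\tfrac14g\,\ell(a,s)+d_e^ay_e(a,s)\ge cg\Lambda$$
with an absolute constant $c$. Since $y_v(a,s)\le g\hat z_v$, some $p$ used in $[a,s]$ satisfies
$$d_p^s\ge\gamma\Lambda/\hat z_p,\qquad \gamma:=c/j. \tag{3.5}$$
In particular $d_p^s\ge\gamma g\ge4$. If $k<s$ is the last step that uses $p$, then (H1) and (H2) give $\ell(k+1,s)\ge d_p^s/4$.

Call $[t,s]\subset[a,s_2]$ a *gap* if, for some $p\in V$, it does not use $p$ and has length at least $\gamma\Lambda/(4\hat z_p)$. We have shown that every $s\in[s_1,s_2]$ is the right endpoint of a gap.

Starting at $s_2$, repeatedly remove the longest gap ending at the current point, as long as its left endpoint is at least $s_1$. The remaining part of $[s_1,s_2]$ is contained in a gap. If $p$ is the element attached to that gap, then its length is at most $jgz_{o'}$. Thus $\Lambda\preceq gz_pz_{o'}$, and (3.4) holds. By Step 2, we may assume that the remaining part has gain less than $g/(4L)$.

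*Step 4: induction inside a gap.* The removed gaps now have total gain at least $g/(4L)$, while $\sum_vy_v(a,s_2)/\hat z_v\le jg$. So one of them, $[t,s]$, satisfies
$$g(t,s)\ge\frac1{4jL}\sum_v\frac{y_v(t,s)}{\hat z_v}>0. \tag{3.6}$$
Let $p$ be its attached element, and let $p'$ be supplied by (3.5) at time $t$. Then $[t,s]$ uses $p'$. Otherwise we could join it to the gap of $p'$ ending at $t$ and obtain a longer gap ending at $s$.

By (3.6), the induction hypothesis applies on $[t,s]$ with the set $V\setminus\{p\}$, the weights $5jL\hat z_v$, the maximizer $o'$ and the used element $p'$. It gives a partition $X'\sqcup Y'$ of $V\setminus\{o,w\}$ for which
$$\Lambda\preceq d_{p'}^t\hat z_{p'}\preceq\hat z_{o'}z_{X'}\le\hat z_oz_{X'},$$
$$\Lambda\preceq\hat z_p\,\ell(t,s)\preceq\hat z_p\hat z_{o'}\,g(t,s)\preceq\hat z_oz_{Y'\cup\{w\}}.$$
Since $\hat z_o=\min\{z_o,\kappa\}$, both $Z=X'$ and $Z=Y'\cup\{w\}$ satisfy $g\preceq z_Z$ and $d_e^az_e\preceq z_oz_Z$. Name these two sets $X$ and $Y$ so that $e\notin Y$. □

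Write $\ell=\ell(a,b)$. Since $g\le2\ell$, we may take all the weights equal to $z=3\ell/g$. Then (3.1) gives $d_e^a\le Bz^{|X|}$, and also $d_e^a\le2\ell\le gz\le Bz^{|Y|+1}$. As $|X|+|Y|=j-1$, every history with positive gain satisfies
$$g\le B(3\ell/g)^{\lfloor(j-1)/2\rfloor},\qquad d_e^a\le B(3\ell/g)^{\lfloor j/2\rfloor}\quad\text{for each used }e. \tag{3.7}$$

**Lemma 3.2.** *Let $S$ be 1-Lipschitz and $\mu$-strongly monotone, $0\le\mu\le1$. Suppose that GCA satisfies $\alpha_k\le\alpha\le1/2$ and $R\le\rho_k\le4R$ for $a\le k<b$. Let $0<\eta\le1$, let $L$ be as in Lemma 3.1, and put $C=\max_{j\le m}C_j$. If*
$$\delta:=4\alpha L^C(3/\eta)^n<1,$$
*then*
$$\rho_b-\rho_a\le\delta R+(\eta-\mu/m)\,\ell(a,b). \tag{3.8}$$

*Proof.* Working from the right, cut $[a,b]$ into maximal intervals that use no two opposite directions. By Lemma 2.2, each is a $4\alpha R$-history.

Suppose that a piece $[s,t]$ has $g(s,t)>\eta\ell(s,t)$. By (3.7), $g(s,t)\le\delta R$, and $d_e^s\le\delta R<R$ for each direction $e$ that it uses. If $s>a$, maximality shows that it uses $e=-v_{s-1}$. But then
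$$d_e^s\ge d_e^{s-1}-2h_{s-1}=2(1-\alpha_{s-1})\rho_{s-1}\ge R,$$
which is impossible. So only the leftmost piece can have gain greater than $\eta$ times its length. Adding the gains proves (3.8). □

We can now prove the two convergence theorems.

**Theorem 3.1.** *Let $S$ be monotone and Lipschitz on $\mathbb R^m$, and suppose that*
$$\sum_k\alpha_k=\infty,\qquad \alpha_k=O(k^{-\tau})\ \text{ for some }\tau>\frac n{n+1}.$$
*Then $\|Sx^k\|_\infty$ converges along every GCA sequence.*

*Suppose also that $S$ is strictly monotone or $I-S$ is nonexpansive. If $(x^k)$ is bounded, as is the case whenever $S$ is norm-coercive, then $Sx^k\to0$ and $\operatorname{dist}(x^k,\operatorname{zer}(S))\to0$.*

*Proof.* Rescaling $S$ and the stepsizes, we may assume that $S$ is 1-Lipschitz. Note that $\tau\le1$, and choose $\sigma$ with $1-\tau<\sigma<\tau/n$.

For large $N=2^i$, apply Lemma 3.2 on subintervals of $[N,2N]$, with $\mu=0$, $\eta=N^{-\sigma}$ and $\alpha=\bar\alpha_i:=\max_{N\le k\le2N}\alpha_k$. Whenever $R\le\rho_k\le4R$ for $a\le k<b$, we obtain
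$$\rho_b-\rho_a\le\epsilon_iR,\qquad \epsilon_i=O\big(N^{n\sigma-\tau}(\log N)^C+N^{1-\tau-\sigma}\big).$$
It follows that, for large $i$,
$$\rho_t\le(1+\bar\alpha_i+\epsilon_i)\rho_s\qquad(N\le s\le t\le2N). \tag{3.9}$$
To see this, let $b>s$ be the first violation and put $R=\rho_s$. Let $a\ge s$ be the least index such that $\rho_k\ge R$ on $[a,b]$. Then $\rho_a\le(1+\bar\alpha_i)R$, and the preceding estimate gives a contradiction.

Since $\sum_i(\bar\alpha_i+\epsilon_i)<\infty$, (3.9) implies that $\rho_k$ has a finite limit $\bar\rho$. In particular, norm-coercivity makes $(x^k)$ bounded.

Under either additional hypothesis on $S$,
$$\langle Sx-Sy,x-y\rangle=0\ \Longrightarrow\ Sx=Sy. \tag{3.10}$$
Suppose that $(x^k)$ is bounded and $\bar\rho>0$. Then $h_k\to0$ and $\sum h_k=\infty$. Parametrize the polygon through the iterates by arclength. By the Arzelà–Ascoli theorem, a sequence of its time shifts tending to infinity converges locally uniformly to a bounded curve $x:\mathbb R\to\mathbb R^m$ with $\|Sx(t)\|_\infty=\bar\rho$.

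Let $W(t)=\{v\in\{\pm\mathbf e_i\}:\langle Sx(t),v\rangle=\bar\rho\}$, and choose $t_0$ minimizing $|W(t_0)|$. By continuity, $W(t)=W(t_0)$ near $t_0$, and there the approximating polygons eventually use only directions in $W(t_0)$. Hence, for $s<t$ near $t_0$,
$$x(s)-x(t)\in(t-s)\operatorname{conv}W(t_0).$$
By (3.10), $Sx(s)=Sx(t)$. The same reasoning applies at every $t$ with $Sx(t)=Sx(t_0)$. The set of such $t$ is therefore open and closed, so it is $\mathbb R$. But then $\langle Sx(t_0),x(t)\rangle$ decreases at the constant rate $\bar\rho$, contrary to boundedness.

Thus $\bar\rho=0$, and every cluster point of $(x^k)$ solves (1.1). □

**Theorem 3.2.** *There is $C=C(m)$ with the following property. Let $S$ be 1-Lipschitz and $\mu$-strongly monotone, $0<\mu\le1$, with zero $x^*$. If $\alpha_k=\alpha\le1/4$ and*
$$C\alpha\big(\log(1/\alpha)\big)^C\le\mu^n,$$
*then, with $N=\lceil4m/(\mu\alpha)\rceil$, every GCA sequence satisfies*
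$$\frac\mu{\sqrt m}\|x^k-x^*\|\le\|Sx^k\|_\infty\le4\cdot2^{-k/N}\|Sx^0\|_\infty .$$

*Proof.* The first inequality follows from strong monotonicity. For large $C$ the hypothesis gives $\alpha\le\mu$, and so $N\le5m/\alpha^2$. It then gives $\delta\le1/2$ in Lemma 3.2 for $\eta=\mu/(2m)$ and $b-a\le N$.

Write $\rho_a=2R$. Let $b$ be the first index after $a$ with $\rho_b\notin[R,4R]$, or $a+N$ if that comes earlier. By (3.8),
$$\rho_b\le\frac52R-\frac{\mu\alpha R}{2m}(b-a).$$
In either case $\rho_b<R$. So the residual is halved within $N$ steps, and does not exceed twice its initial value in between. Iterating proves the theorem. □

Estimate (3.7) also applies to fictitious play. Let $A$ be a $p\times q$ matrix with entries in $[-1,1]$, and let $\xi^k$ and $\zeta^k$ count the row and column choices in the first $k$ rounds. In the next round the players choose maximizing coordinates of $U^k=A\zeta^k$ and $W^k=-A^{\mathsf T}\xi^k$. The duality gap of the empirical strategies is $(\max U^k+\max W^k)/k$.

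**Corollary 3.1.** *With arbitrary tie-breaking, this gap is at most $Ck^{-1/N}(\log k)^C$ for $k\ge3$, where $N=\lceil(p+q)/2\rceil$ and $C=C(p,q)$.*

*Proof.* Let $V$ consist of all rows and columns, and let $y^k$ give unit mass to each of the two chosen strategies. Put $d_i^k=\max U^k-U_i^k$ for rows, $d_j^k=\max W^k-W_j^k$ for columns, and $\varphi_k=(\max U^k+\max W^k)/2$. This is a 2-history, with equality in (H3) because the two bilinear terms cancel. The first inequality of (3.7) gives $\varphi_k^N\le B(6k)^{N-1}$. □

**Remark 3.1.** Shapiro's bound [10] has exponent $1/(p+q-2)$. For $p=q$, Corollary 3.1 matches, up to logarithms, the lower bound of order $k^{-1/p}$ obtained in [3] with adversarial tie-breaking.

## 4. Sharpness of the stepsize conditions

The examples are small perturbations of a fixed skew-symmetric matrix. Let $\mathbf 1$ denote a vector of ones. Starting with $K_0=(0)$ and $w^0=(1)$, define
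$$K_q=\begin{pmatrix}K_{q-1}&-\mathbf 1&\mathbf 1\\ \mathbf 1^{\mathsf T}&0&-1\\ -\mathbf 1^{\mathsf T}&1&0\end{pmatrix},\qquad w^q=\tfrac13(w^{q-1},1,1).$$
The matrix $K_q$ is skew-symmetric of order $2q+1$. By induction, $\ker K_q=\mathbb Rw^q$ and $\langle\mathbf 1,w^q\rangle=1$.

A *schedule* is a polygonal path $y:[0,1]\to\mathbb R^{2q+1}$ with $y(0)=0$ whose velocity on each edge is a standard basis vector. A maximal time interval with velocity $\mathbf e_i$ is a *phase of $i$*.

**Lemma 4.1.** *Fix $q\ge0$. There are vectors $\zeta,\xi^0,\xi^1$ such that, for all small $\varepsilon>0$, some schedule $y$ has the following properties, where $F=K_qy$ and the constants depend only on $q$.*

*(i) All phases have length at least $c\varepsilon^q$, and the phases of $1$ have length at most $C\varepsilon^q$. The last phase is a phase of $2q+1$. If a phase of $i$ is followed by one of $i'$, then $(K_q)_{i'i}=1$. Every point is within $C\varepsilon$ of a phase of each coordinate.*

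*(ii) If $[t_1,t_2]$ is a phase of $i$, then*
$$F_i(t)\le F_i(t_1)-\varepsilon(t_1-t)\quad(t\le t_1),\qquad F_i(t)\le F_i(t_2)+C\varepsilon(t-t_2)\quad(t\ge t_2).$$

*(iii) We have $y(t)=tw^q+O(\varepsilon)$ and $F(1)=\varepsilon\zeta+O(\varepsilon^2)$. On the phases of $i$,*
$$F_i(t)=\varepsilon(\xi_i^0+t\xi_i^1)+O(\varepsilon^2).$$
*If $q\ge1$, then $\langle w^q,\xi^1\rangle\ge1$.*

*Proof.* For $q=0$, take $y(t)=t$. Let $\bar y,\bar F,\bar\zeta$ be the objects for $q-1$. By (iii), the oscillation of each component of $\bar F$ is at most $\bar C\varepsilon$. Put
$$\gamma=4\bar C+4,\qquad P=\lfloor1/\varepsilon\rfloor,\qquad \lambda=e^{\gamma/P}.$$
Divide $[0,1]$ into intervals $J_1,\dots,J_{3P}$ with lengths $T_p$ proportional to $\lambda^p$. Then $T_p\asymp\varepsilon$. Moreover, $T_1$ and $T_{3P}$ are fixed multiples of $\varepsilon$ up to $O(\varepsilon^2)$.

Give the intervals the types $A,B,C,A,B,C,\dots$. On an interval of type $A$, run a scaled copy of $\bar y$ in the first $2q-1$ coordinates. On types $B$ and $C$, use coordinates $2q$ and $2q+1$, respectively. Property (i) and the first assertion of (iii) follow at once.

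Let $y_A,y_B,y_C$ be the times spent so far in each type, and put
$$Q_A=y_C-y_B,\qquad Q_B=y_A-y_C,\qquad Q_C=y_B-y_A.$$
Then $F=(Q_A\mathbf 1+H,\,Q_B,\,Q_C)$, where $H$ is $K_{q-1}$ applied to the first $2q-1$ coordinates of $y$.

If $J_p$ has type $X$, then $Q_X$ is constant on $J_p$. It falls with unit slope on $J_{p+1}$ and rises with unit slope on $J_{p+2}$. The net rise is
$$T_{p+2}-T_{p+1}=\big(\gamma\varepsilon/3+O(\varepsilon^2)\big)(T_p+T_{p+1}+T_{p+2}). \tag{4.1}$$
Consequently, if $J_p=[s,s']$,
$$Q_X(t)\le Q_X(s)-\tfrac14\gamma\varepsilon(s-t)\quad(t\le s),\qquad Q_X(t)\le Q_X(s')+\gamma\varepsilon(t-s')\quad(t\ge s'). \tag{4.2}$$
This proves (ii) for the last two coordinates.

Now let $X=A$. The function $H$ changes only on intervals of type $A$, by at most $\bar C\varepsilon$ times their lengths in each component. The intervals of that type meeting $(t,s)$ have total length at most $s-t$, and those meeting $(s',t)$ have total length at most $t-s'$. By (4.2) and the choice of $\gamma$, the inequalities in (ii) hold for $i\le2q-1$ with $s,s'$ in place of $t_1,t_2$. Combining them with the induction hypothesis inside $J_p$ proves (ii).

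Finally, $H(t)=\varepsilon t\bar\zeta/3+O(\varepsilon^2)$. On the first interval of its own type, each of $Q_A,Q_B,Q_C$ has the value $0$, $T_1$, $T_2-T_1$, respectively. Summing (4.1) gives the expansion on phases in (iii), with $\xi^1=\frac\gamma3\mathbf 1+\frac13(\bar\zeta,0,0)$. Since $\langle w^{q-1},\bar\zeta\rangle=0$, we have $\langle w^q,\xi^1\rangle=\gamma/3\ge1$. The expansion of $F(1)$ follows because $Q_C$ is constant on $J_{3P}$, $Q_B$ falls there by $T_{3P}$, and $Q_A+Q_B+Q_C=0$. □

We next add one coordinate and join copies of this schedule into an expanding spiral.

**Lemma 4.2.** *Let $n\ge2$. There are $c_0,\delta_0\in(0,\infty)$, with $\delta_0\le1/2$, and a procedure that starts from any $R_0>0$ and produces points $x^k\in\mathbb R^{2n}$, grouped into rounds $\nu=0,1,\dots$ with radii $R_\nu$. Its inputs are a number $\varepsilon_\nu>0$, chosen at the start of round $\nu$, and a stepsize $\tilde\alpha_k$, chosen once $x^k$ is known. As long as*
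$$\varepsilon_0\le\delta_0,\qquad 1\le\frac{\varepsilon_\nu}{\varepsilon_{\nu+1}}\le\Big(\frac{R_{\nu+1}}{R_\nu}\Big)^{\delta_0},\qquad \frac23\le\frac{\tilde\alpha_k}{c_0\varepsilon_\nu^n}\le\frac32\ \text{ in round }\nu, \tag{4.3}$$
*round $\nu$ has $\asymp\varepsilon_\nu^{-n}$ steps, its points satisfy $\|x^k\|\asymp R_\nu$, and $\log(R_{\nu+1}/R_\nu)\asymp\varepsilon_\nu$.*

*If (4.3) always holds, then $R_\nu\to\infty$, and $(x^k)$ is the GCA sequence, with stepsizes $\tilde\alpha_k$ and without ties, of a Lipschitz mapping $\tilde S$. This mapping satisfies $\tilde S0=0$ and, for almost every $x$ and all $v$,*
$$\|D\tilde S(x)\|\le C,\qquad \langle D\tilde S(x)v,v\rangle\ge c\,\hat\varepsilon(\|x\|)\|v\|^2. \tag{4.4}$$
*Here $\hat\varepsilon(R_\nu)=\varepsilon_\nu$, $\log\hat\varepsilon(t)$ is affine in $\log t$ between consecutive radii, and $\hat\varepsilon=\varepsilon_0$ on $[0,R_0]$. All constants depend only on $n$.*

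*Proof.* Use Lemma 4.1 with $q=n-1$, and write $K=K_q$ and $w=w^q$. We choose small positive constants $c_1,\theta,\beta,\delta_0$ in this order, and put $c_0=c_1/\beta$. Within the proof, implied constants do not depend on $\beta$ or $\delta_0$.

Write $x=(u,z)\in\mathbb R^{2n-1}\times\mathbb R$, $\sigma=\langle\mathbf 1,u\rangle$ and $\pi x=(\sigma,z)$. Define the skew-symmetric map
$$Jx=(-Ku+\beta z\mathbf 1,\,-\beta\sigma).$$
Put $\xi=\xi^1-2\theta\mathbf 1$, so that $\langle w,\xi\rangle\ge1/2$.

*Step 1: a target path.* In round $\nu$, abbreviate $\varepsilon=\varepsilon_\nu$, $R=R_\nu$ and $M=R_\nu+R_{\nu+1}$. Determine $R_{\nu+1}$ and $Z=Z_\nu$ from the linear equations
$$\beta(R_{\nu+1}-R)=2\theta\varepsilon(M-Z),\qquad \beta(R-Z)=\varepsilon\big(\theta Z+\langle w,M\xi^0+R\xi\rangle\big). \tag{4.5}$$
The ratios $R_{\nu+1}/R$ and $Z/R$ are smooth functions of $\varepsilon/\beta$ near zero, where both equal 1. With (4.3), this gives
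$$R_{\nu+1}-R_\nu\asymp Z_{\nu+1}-Z_\nu\asymp\varepsilon R/\beta,\qquad \varepsilon_\nu-\varepsilon_{\nu+1}=O(\varepsilon^2). \tag{4.6}$$
Also, $\varepsilon_\nu R_\nu$ and $\varepsilon_\nu^2R_\nu$ are nondecreasing, and
$$\varepsilon_\nu(R_{\nu+1}-R_\nu)\le C(\varepsilon_{\nu+1}R_{\nu+1}-\varepsilon_\nu R_\nu). \tag{4.7}$$
In particular, (4.6) shows that $R_\nu\to\infty$.

When describing round $\nu$, we multiply all points and residuals by $(-1)^\nu$. With this convention, its *vertical leg* goes straight from $(U_\nu,-Z_{\nu-1})$ to $(U_\nu,Z_\nu)$. Its *horizontal leg* is
$$\big(U_\nu-My(t),\,Z_\nu\big),\qquad 0\le t\le1,$$
where $y$ is the schedule for $\varepsilon_\nu$. Here $U_0=R_0w$ and $U_{\nu+1}=My(1)-U_\nu$. The vertical leg of round 0 is omitted.

We have $\langle\mathbf 1,U_\nu\rangle=R_\nu$, so $\pi$ maps the path onto an expanding rectangular spiral. Lemma 4.1(iii) and (4.6) give
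$$KU_{\nu+2}-KU_\nu=O\big(\varepsilon(R_{\nu+2}-R_\nu)\big). \tag{4.8}$$
Since $KU_0=0$ and $KU_1=O(\varepsilon_0R_0)$, summing with (4.7) gives $KU_\nu=O(\varepsilon R)$. Hence $U_\nu=Rw+O(\varepsilon R)$.

*Step 2: the iterates.* Start at $x^0=(U_0,Z_0)$ with $\rho_0=\beta R_0-\theta\varepsilon_0Z_0$. For each edge of the target path, move the corresponding coordinate in the direction of the edge, by steps $h_k=\tilde\alpha_k\rho_k$, until it reaches or passes its target value. A corner belongs to both adjacent legs. The numbers $\rho_k$ are defined as follows.

On a vertical leg, $\rho_k$ is the affine function of $z^k$ that has the inherited value at the first point and the value $\beta R-\theta\varepsilon Z$ at $z=Z$.

On a horizontal leg $a\le k\le b$, put $y^k=u^a-u^k$ and $t_k=\langle\mathbf 1,y^k\rangle$. Let $\varphi_k$ be $3\theta\varepsilon/w_1$ times the total length of the phases of coordinate 1 completed in this leg by index $k$. Set
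$$\rho_k=\rho_a+\varphi_k-\theta\varepsilon t_k.$$

These definitions use no future stepsize. Inductively, $\rho_k=\beta R+O(\varepsilon R)$, and so
$$h/2\le h_k\le2h,\qquad h:=c_1\varepsilon^nR\le\varepsilon^2R.$$
Thus the iterates follow the target path within $O(h)$, with a constant depending only on $n$. This proves the assertions about the rounds, and shows that
$$u^k=\sigma^kw+O(\varepsilon R). \tag{4.9}$$
Lemma 4.1 gives, for $a\le l\le k\le b$,
$$\varphi_k=3\theta\varepsilon t_k+O(\varepsilon^2R),\qquad \varphi_k-\varphi_l\le C\theta\varepsilon\,(t_k-t_l+\varepsilon^{n-1}R), \tag{4.10}$$
with $C$ depending only on $n$. By (4.5), $\rho_b=\beta R_{\nu+1}+\theta\varepsilon Z+O(\varepsilon^2R)$. Therefore, on each vertical leg,
$$\rho_k=\beta R-\theta\varepsilon z^k+O(\varepsilon^2R), \tag{4.11}$$
and the slope of this affine function is $-\theta\varepsilon+O(\varepsilon^2)$.

*Step 3: the residuals.* On a horizontal leg put $f^k=Ky^k-\varphi_k\mathbf 1$. We claim that there is a constant $C_*$ such that, whenever step $k$ moves coordinate $i$,
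$$f_i^l\le f_i^k+C_*\varepsilon(t_l-t_k)_+\qquad(a\le l\le b). \tag{4.12}$$
The value $f_i^l$ is the same for all steps $l$ of the current phase. Let $k_1$ be the first of these steps. There are four other cases.

* If $l$ is a step of the preceding phase, then $(Ky^{k_1}-Ky^l)_i=t_{k_1}-t_l\ge h/2$. On the other hand, $\varphi_{k_1}-\varphi_l\le C\theta\varepsilon^nR\le h/2$, provided $\theta$ is small relative to $c_1$.
* If $l$ is earlier, then $D:=t_{k_1}-t_l\ge c\varepsilon^{n-1}R$. By Lemma 4.1(ii), $(Ky^{k_1}-Ky^l)_i\ge\varepsilon D-Ch\ge\varepsilon D/2$, provided $c_1$ is small. By (4.10), this exceeds $\varphi_{k_1}-\varphi_l$ for small $\theta$.
* During the following phase, including its endpoints, $(Ky^l)_i$ decreases and $\varphi_l$ does not decrease.
* For later $l$, we have $h\le C\varepsilon(t_l-t_k)$, and Lemma 4.1(ii) gives (4.12).

This proves the claim. Define
$$\bar f_i^k=\max_{a\le l\le b}\big\{f_i^l-C_*\varepsilon(t_l-t_k)_+\big\}.$$
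As a function of $t_k$, this is nondecreasing and $C_*\varepsilon$-Lipschitz. It majorizes $f_i^k$, with equality whenever step $k$ moves coordinate $i$. By Lemma 4.1(i),(iii) and (4.10),
$$\bar f^k=\varepsilon\big(M\xi^0+t_k(\xi^1-3\theta\mathbf 1)\big)+O(\varepsilon^2R). \tag{4.13}$$

We now prescribe residuals $r^k=(r_u^k,r_z^k)$, and write $E^k=r^k-Jx^k$. Put
$$r_u^k=\rho_k\mathbf 1+f^k-\bar f^k\ \text{ on horizontal legs},\qquad r_z^k=-\rho_k\ \text{ on vertical legs and at }k=0.$$
Both components are then defined at the corners. Let $\chi$ be the continuous function that is 0 on $(-\infty,-\frac12]$, is 1 on $[\frac12,\infty)$, and is affine in between. On a vertical leg, interpolate $E_u$ between its two corner values using the weight $\chi(z/R)$. On a horizontal leg, interpolate $E_z$ in the same way using $\chi(\sigma/R)$.

On a horizontal leg we have the exact formula
$$E_u^k=(\rho_a-\beta z^a-\theta\varepsilon t_k)\mathbf 1+Ku^a-\bar f^k. \tag{4.14}$$
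Use (4.5), (4.13) and $t_k=R-\sigma^k+O(h)$. This gives $E_u^k=\varepsilon\sigma^k\xi+D_\nu+O(\varepsilon^2R)$, where
$$D_\nu=KU_\nu-\varepsilon\,\Pi(M\xi^0+R\xi),\qquad \Pi v=v-\langle w,v\rangle\mathbf 1.$$
By Step 1,
$$\langle w,D_\nu\rangle=0,\qquad D_\nu=O(\varepsilon R),\qquad D_{\nu+2}-D_\nu=O\big(\varepsilon(R_{\nu+2}-R_\nu)\big). \tag{4.15}$$
Set $D_{-1}=D_1$, and let $\nu_0$ and $\nu_1$ be the even and the odd member of $\{\nu-1,\nu\}$. Returning to the original signs and using (4.11), we find that throughout round $\nu$
$$E^k=\Phi_\nu(\pi x^k)+O(\varepsilon^2R), \tag{4.16}$$
where
$$\Phi_\nu(\sigma,z)=\Big(\varepsilon\sigma\xi+\chi(z/R)D_{\nu_0}-\big(1-\chi(z/R)\big)D_{\nu_1},\ \theta\varepsilon z\Big).$$

We check the greedy rule, again with the sign convention of the round. On a horizontal leg, each component of $r_u^k$ lies between $\rho_k-C\varepsilon R>0$ and $\rho_k$, and the component being moved equals $\rho_k$. The number $r_z^k$ increases from $-\rho_a$ to $\rho_b$ with slope $\beta+O(\varepsilon)$ in $t_k$. We have $\rho_k\ge\rho_a-\theta\varepsilon t_k$. We also have $\rho_b-\rho_k\le C\varepsilon(t_b-t_k)$, by (4.10) and because $\varphi$ is constant in the last phase. Hence $|r_z^k|\le\rho_k$.

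On a vertical leg, each component of $r_u^k$ increases with slope $\beta+O(\varepsilon)$ in $z^k$, while $\rho_k$ has slope $O(\varepsilon)$. The component is at least $-\rho_k$ at the first corner and at most $\rho_k$ at the last. So it stays in $[-\rho_k,\rho_k]$.

Thus $\|r^k\|_\infty=\rho_k$, and every step is a greedy step for the residual $r^k$.

*Step 4: monotonicity of the data.* Take two iterates $x,x'$ in rounds $\nu\le\nu'$, and now put $\varepsilon=\varepsilon_{\nu'}$ and $R=R_{\nu'}$. We show that their differences satisfy
$$\|\Delta E\|\le C\varepsilon\|\Delta x\|,\qquad \langle\Delta E,\Delta x\rangle\ge c\varepsilon\|\Delta x\|^2. \tag{4.17}$$

Suppose first that they lie on the same leg. On a horizontal leg, all components of $u$ are nonincreasing. By (4.14), each component of $E_u$ decreases at a rate between $\theta\varepsilon$ and $C\varepsilon$ in $t_k$. On a vertical leg, $E_z$ has slope $\theta\varepsilon+O(\varepsilon^2)$ in $z$. In both cases the interpolated component is $C\varepsilon$-Lipschitz and does not contribute to the inner product. So (4.17) holds.

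If the points lie on consecutive legs, within planar distance $R/4$ of the common corner, then the interpolated components are constant between them. Adding the estimates for the two legs gives (4.17).

Every other pair satisfies
$$\Gamma:=\|\pi\Delta x\|\ge c(R_{\nu'+1}-R_\nu). \tag{4.18}$$
Indeed, consecutive sides of the spiral are perpendicular, so in that case $\Gamma\ge R/4$. For nonconsecutive sides, use (4.6) and the fact that the sides lie within $O(h)$ of the lines $\sigma=(-1)^jR_j$ and $z=(-1)^jZ_j$.

By (4.6) and (4.18), $\varepsilon R=O(\beta\Gamma)$. Hence (4.9) gives
$$\Delta u=(\Delta\sigma)w+O(\beta\Gamma),\qquad \|\Delta x\|\asymp\Gamma.$$
The map $\Phi_{\nu'}$ is $C\varepsilon$-Lipschitz. For $\nu\le j<\nu'$, (4.6) and (4.15) give
$$\|\Phi_{j+1}(\pi x)-\Phi_j(\pi x)\|\le C\varepsilon_j(R_{j+1}-R_j).$$
By (4.7), the sum of these bounds is at most $C\varepsilon(R_{\nu'}-R_\nu)$. Together with (4.16), this proves $\|\Delta E\|\le C\varepsilon\Gamma$.

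Next, (4.3) gives $(\varepsilon_\nu-\varepsilon)R_\nu\le\delta_0\varepsilon(R-R_\nu)$. Since $\langle w,D_j\rangle=0$, we obtain
$$\langle w,\Delta E_u\rangle=\varepsilon\langle w,\xi\rangle\Delta\sigma+O(\beta\varepsilon\Gamma),\qquad \Delta E_z=\theta\varepsilon\Delta z+O(\beta\varepsilon\Gamma).$$
Consequently,
$$\langle\Delta E,\Delta x\rangle=\varepsilon\big(\langle w,\xi\rangle(\Delta\sigma)^2+\theta(\Delta z)^2\big)+O(\beta\varepsilon\Gamma^2).$$
This proves (4.17) for small $\beta$. By (4.9), (4.15) and (4.16), it also holds if one of the two points is the origin, with $E=0$ there.

*Step 5: extension.* Put $G(0)=0$ and $G(x^k)=E^k/\hat\varepsilon(\|x^k\|)$. For $0<s\le t$, (4.3) gives
$$0\le s\big(\hat\varepsilon(s)/\hat\varepsilon(t)-1\big)\le\delta_0(t-s).$$
So if $\|x\|\le\|x'\|$, then $\Delta G$ differs from $\Delta E/\hat\varepsilon(\|x'\|)$ by $O(\delta_0\|\Delta x\|)$. By (4.17), $G$ is $C$-Lipschitz and $c$-strongly monotone. Extend it using Lemma 2.1, and set
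$$\tilde Sx=Jx+\hat\varepsilon(\|x\|)G(x).$$
Then $\tilde Sx^k=r^k$. Almost everywhere, $D\tilde S=J+\hat\varepsilon(\|x\|)(DG+O(\delta_0))$, which proves (4.4).

Finally, the $x^k$ are distinct and tend to infinity. Add smooth bumps, supported in disjoint balls around them that avoid the origin, which slightly shrink all components of $r^k$ except the selected one. Their derivatives can be made small enough to preserve (4.4). This removes every tie and leaves the iterates unchanged. □

**Theorem 4.1.** *Let $m\ge4$. In each of the following cases, there are an operator $S$ on $\mathbb R^m$ with $\operatorname{zer}(S)=\{0\}$ and a starting point for which GCA has no ties and $\|x^k\|\to\infty$.*

*(a) $0<\mu\le1$ and $\alpha_k=\alpha\ge C(m)\mu^n$. Here $S$ is 1-Lipschitz and $\mu$-strongly monotone.*

*(b) $\alpha_k=(k+k_0)^{-\tau}$, where $0<\tau\le n/(n+1)$ and $k_0$ is sufficiently large. Here $S$ is Lipschitz, strictly monotone and norm-coercive.*

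*(c) $\alpha_k=\alpha(k+k_0)^{-\tau}$, where $\alpha>0$, $0\le\tau<(n-1)/(n+2)$ and $k_0$ is sufficiently large. Here $I-S$ is nonexpansive and $S$ is norm-coercive.*

*Proof.* We may assume $m=2n$. For odd $m$, append a coordinate with $(Sx)_m=x_m$ and $x_m^0=0$. We use the fact that almost-everywhere bounds on the derivative of a Lipschitz mapping imply the corresponding two-point inequalities. In particular, (4.4) makes $\tilde S$ strictly monotone and gives
$$\|\tilde Sx\|\ge c\,\hat\varepsilon(\|x\|)\|x\|\ge c\,\varepsilon_0\sqrt{R_0\|x\|}\qquad(\|x\|\ge R_0). \tag{4.19}$$

(a) If $\alpha>2$, take $S=I$ and $x^0=\mathbf e_1$. Otherwise apply Lemma 4.2 with $\tilde\alpha_k=c_2\alpha$ and $\varepsilon_\nu=(c_2\alpha/c_0)^{1/n}$, where $c_2=c_2(n)$ is small. Then $S=c_2\tilde S$ is 1-Lipschitz, and its modulus of strong monotonicity is at least $c\alpha^{1/n}\ge\mu$.

For (b) and (c), let $j_\nu$ be the value of $k+k_0$ at the start of round $\nu$.

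(b) For a large constant $A$, take $\tilde\alpha_k=A\alpha_k$ and $\varepsilon_\nu=(Aj_\nu^{-\tau}/c_0)^{1/n}$. Since $\tau(1+1/n)\le1$, we have $j_\nu\varepsilon_\nu^{n+1}\ge cA$. During $C\varepsilon_\nu^{-n}$ steps, the stepsize therefore changes by a factor of only $1+O(\varepsilon_\nu/A)$. It follows inductively that (4.3) holds if first $A$ and then $k_0$ are large enough. Take $S=A\tilde S$.

(c) Put
$$\lambda=\frac{n-\tau(n+1)}{2n+1}.$$
The hypothesis on $\tau$ is equivalent to $\lambda(n-1)>\tau$. Set
$$R_0=\exp(k_0^\lambda),\qquad \Lambda_\nu=\log R_\nu,\qquad \omega(t)=\frac1{\log\max\{t,R_0\}},$$
and choose
$$\tilde\alpha_k=\alpha_k\omega(\|x^k\|),\qquad \varepsilon_\nu=\Big(\frac{\alpha j_\nu^{-\tau}}{c_0\Lambda_\nu}\Big)^{1/n}.$$
As long as (4.3) holds, Lemma 4.2 gives
$$\Lambda_{\nu+1}-\Lambda_\nu\asymp\varepsilon_\nu\asymp(j_{\nu+1}-j_\nu)\big(j_\nu^{-\tau}/\Lambda_\nu\big)^{1+1/n}.$$
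If also $j_{\nu+1}\le2j_\nu$, the increments of $\Lambda_\nu^{2+1/n}$ are therefore comparable to those of $j_\nu^{\lambda(2+1/n)}$. Summing over the completed rounds gives, with constants independent of $k_0$,
$$\Lambda_\nu\asymp j_\nu^\lambda,\qquad j_\nu\varepsilon_\nu^{n+1}\asymp j_\nu^\lambda,\qquad \varepsilon_\nu\Lambda_\nu\asymp j_\nu^{(\lambda(n-1)-\tau)/n}. \tag{4.20}$$
Thus both $j_{\nu+1}/j_\nu$ and $\Lambda_{\nu+1}/\Lambda_\nu$ are $1+O(\varepsilon_\nu k_0^{-\lambda})$. Also $\log\|x^k\|=\Lambda_\nu+O(1)$ during round $\nu$. For large $k_0$, these estimates verify (4.3) and $j_{\nu+1}\le2j_\nu$ by induction.

Define $Sx=\omega(\|x\|)\tilde Sx$. A positive scalar factor does not change the greedy choice, so $(x^k)$ is the GCA sequence of $S$ with stepsizes $\alpha_k$. By (4.20), $\sup_t\omega(t)/\hat\varepsilon(t)\to0$ as $k_0\to\infty$. Since $t|\omega'(t)|\le\omega(t)^2$, we have $DS=\omega\,(D\tilde S+O(\omega))$. For large $k_0$, (4.4) now gives
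$$\langle DS(x)v,v\rangle\ge c\,\omega\hat\varepsilon\|v\|^2\ge\|DS(x)v\|^2$$
almost everywhere. Hence $\|I-DS\|\le1$, and $I-S$ is nonexpansive. Norm-coercivity follows from (4.19). □

Combining Theorems 3.1 and 4.1, we obtain the following characterizations.

**Corollary 4.1.** *Let $0<\tau\le1$, and consider the stepsizes $\alpha_k=(k+k_0)^{-\tau}$.*

*(i) Fix $m\ge4$. GCA converges to a zero for every $k_0\ge1$, every starting point and every Lipschitz, strictly monotone, norm-coercive operator on $\mathbb R^m$ if and only if*
$$\tau>\frac{\lfloor m/2\rfloor}{\lfloor m/2\rfloor+1}.$$

*(ii) We have $\operatorname{dist}(x^k,\operatorname{Fix}(T))\to0$ for every dimension, every $k_0\ge1$, every starting point and every nonexpansive $T$ with $I-T$ norm-coercive if and only if $\tau=1$.*

**Remark 4.1.** Taking $\tau=0$ in Theorem 4.1(c) shows that no constant stepsize works for all nonexpansive mappings on $\mathbb R^4$ with a fixed point. For $m\ge6$, the excluded range contains exponents greater than $1/3$, which satisfy the conditions of Theorem 1.1. For $m\ge10$, it contains the exponent $1/2$ of [1].

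**Remark 4.2.** Fix $m\ge4$. By Theorem 4.1(a), a constant stepsize that is safe for all 1-Lipschitz, $\mu$-strongly monotone operators is $O(\mu^n)$. For $S=\mu I$, such a stepsize needs at least $c\mu^{-(n+1)}$ updates to halve the error. Theorem 3.2 attains this order up to logarithms. Uniform sampling needs only $O(m\mu^{-2})$ updates to halve the mean square error.

**Remark 4.3.** The exponent in Corollary 4.1(i) is exact. For nonexpansive mappings in a fixed dimension, our results only place the critical exponent between $(n-1)/(n+2)$ and $n/(n+1)$. We have not treated blocks of dimension greater than one. When $\operatorname{Fix}(T)$ has more than one point, Theorem 3.1 does not assert that the iterates converge to a single fixed point.

## References

[1] Chow, Y. T., Wu, T. and Yin, W., *Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications*, SIAM J. Sci. Comput., **39** (2017), No. 4, A1280–A1300

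[2] Combettes, P. L. and Pesquet, J.-C., *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., **25** (2015), No. 2, 1221–1248

[3] Daskalakis, C. and Pan, Q., *A counter-example to Karlin's strong conjecture for fictitious play*, Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, 11–20

[4] Frommer, A. and Szyld, D. B., *On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations*, Numer. Algorithms, **92** (2023), 639–664

[5] Kirszbraun, M. D., *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108

[6] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. and Koepke, H., *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, Proc. 32nd International Conference on Machine Learning, 2015, 1632–1641

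[7] Peng, B. and Xu, H. K., *A cyclic coordinate-update fixed point algorithm*, Carpathian J. Math., **35** (2019), No. 3, 365–370

[8] Robinson, J., *An iterative method of solving a game*, Ann. of Math., **54** (1951), 296–301

[9] Ryu, E. K., Taylor, A. B., Bergeling, C. and Giselsson, P., *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30** (2020), No. 3, 2251–2271

[10] Shapiro, H. N., *Note on a computation method in the theory of games*, Comm. Pure Appl. Math., **11** (1958), 587–593
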